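# Stochastic Stability in Schelling's Segregation Model with Adaptive Asynchronous Update

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Schelling's segregation model under schedulers that can observe the agents. The setting is the Pollicott–Weiss model on the $N\times N$ torus, with log-linear swaps at inverse noise level $\beta$. Istrate showed that under *nonadaptive* Markovian contagion every stochastically stable state is maximally segregated. We prove that the stochastically stable states are exactly the maximally segregated ones, even for history-dependent schedulers. It suffices that they follow each arc of a strongly connected, possibly configuration-dependent, influence network with probability at least a fixed $\delta>0$.

Our main result determines, up to constant factors, how much adaptiveness the model tolerates. Let $N$ be large, let the density of red agents tend to $\rho\in(0,1)\setminus\{1/4,3/4\}$, and consider schedulers that give every pair conditional probability at least $\delta$, where $\delta\le N^{-5}$. Maximal segregation prevails under all of them if $\beta\ge CN^{\kappa}\log(1/\delta)$. One of them makes it rare if $\beta\le cN^{\kappa}\log(1/\delta)$. Here $\kappa=1$ for $1/4<\rho<3/4$, and $\kappa=3/2$ otherwise.

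## 1 Introduction

Schelling's model [1] explains how local preferences can produce residential segregation on a large scale. Agents of two colors occupy the vertices of a graph, prefer neighbors of their own color, and occasionally trade places. The dynamics has many rest points, and *stochastic stability* [2] selects those that survive vanishing noise. Young [3] and Zhang [4] showed, for versions of the model with randomly activated pairs, that the selected states are the most segregated ones.

Random activation is a strong assumption. Istrate, Marathe and Ravi [5] proposed testing such conclusions against adversarial schedulers. Istrate [6] did so for the model of Pollicott and Weiss [7], letting the active pair perform a random walk on a connected, bidirected influence network with loops. He showed that all stochastically stable states are then maximally segregated, and asked whether the converse holds. He also suggested that nonadaptiveness is needed, since an adaptive scheduler can prevent segregation.

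The purpose of this paper is to find out how much adaptiveness can be allowed. Theorem 1 proves the converse and removes the assumptions of symmetry, loops, the Markov property and nonadaptiveness. It keeps only strong connectivity and a lower bound $\delta$ on the probabilities of arcs. Theorem 2, the main result, treats the complete influence network on large tori. Away from the densities $0,1/4,3/4,1$, it locates within a constant factor the noise level at which an adaptive scheduler can defeat maximal segregation.

Some special cases of Theorem 1 follow from known ideas. Nonadaptive periodic schedules preserve the Gibbs distribution [5, Theorem 9], and the same computation handles nonadaptive contagion. Changing fixed positive revision probabilities does not change resistances (see [8, 9]). The mechanism behind the general case is akin to Hajek's weak reversibility [10]. In the opposite direction, Bergin and Lipman [11] showed that unrestricted state-dependent noise can select any equilibrium. These results do not give the scale at which robustness fails. The general estimate behind Theorem 1, for example, requires $\beta$ to be exponential in $N^2$.

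The proof of Theorem 2 compares the cost of leaving the segregated states with the cost of returning, in the spirit of Ellison [12]. It uses bootstrap percolation [13], and transfers of rows between rectangles of the kind familiar from Kawasaki dynamics [14]. It also stores energy in a small part of the torus, a device reminiscent of Creutz's demon [15]. The exponent $3/2$ reflects the known $k^{3/4}$ fluctuations of $k$-point sets of minimal perimeter [16].

## 2 Preliminaries

Our processes need not be Markov chains, so we define stochastic stability through time averages.

**Definition 1.** A *limit frequency* of a process on a finite set is a limit point, as $T\to\infty$, of the empirical distribution of its first $T$ states. Given a process for each $\beta$, a state $x$ is *stochastically stable* if there is $c>0$ such that, for all large $\beta$, almost surely every limit frequency gives $x$ mass at least $c$.

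For irreducible Markov chains this is the usual definition. We use two standard tools.

**Proposition 1 (Steinitz lemma [17]).** *In a $d$-dimensional normed space, any finite family of vectors of norm at most $1$ and sum zero can be ordered so that all partial sums have norm at most $d$.*

**Definition 2.** A subset $S$ of the torus $\mathbb Z_N^2$ is *closed* if every site outside $S$ has at most one of its four neighbors in $S$. The *closure* of $S$ is the smallest closed set containing it. It is obtained by repeatedly adding sites that have at least two neighbors in the current set.

**Proposition 2 (see [13]).** *A closed set that misses some row and some column is a union of rectangles at pairwise graph distance at least $3$. Conversely, such a union is closed if all its sides have length at most $N-2$.*

## 3 The model

Each site of $V=\mathbb Z_N^2$, $N\ge3$, hosts a red or a blue agent. There are $k$ red agents, $0<k<N^2$, and a *configuration* is the set $R$ of their sites. The *energy* $E(S)$ of any set $S\subseteq V$ is half the number of edges leaving it. A configuration is *maximally segregated* if it has the least energy, $E_{\min}$, among configurations. Let $\mathcal G$ be the set of these configurations.

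As in [6], an agent's utility is an individual constant plus $r>0$ times the difference between its numbers of like and unlike neighbors. When a pair $e\in V\times V$ is scheduled, its agents swap or stay, with probabilities proportional to $\exp(\beta\cdot\text{sum of their utilities})$. Write $R^e$ for the result of the swap. It changes that sum by $-4r(E(R^e)-E(R))$. We rescale $\beta$ so that $r=1/4$. For $R^e\ne R$ the swap then has probability

$$\frac1{1+\exp(\beta(E(R^e)-E(R)))}=\frac{\pi(R^e)}{\pi(R)+\pi(R^e)},\tag{1}$$

where $\pi(R)\propto \exp(-\beta E(R))$ is the Gibbs distribution. The *state* $(R,e)$ consists of the current configuration and the last scheduled pair.

**Definition 3 [Adaptive contagion].** Fix $\delta>0$ and, for each configuration $R$, a strongly connected digraph $H_R$ on $V\times V$. The scheduler may use $\beta$ and the entire history. The only requirement is that, in state $(R,e)$, each out-neighbor of $e$ in $H_R$ is scheduled next with conditional probability at least $\delta$.

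The scheduler is *$\delta$-fair* if every pair always has conditional probability at least $\delta$.

**Observation 1.** The Markovian contagion of [6] is a special case, in which the pairs follow a fixed Markov chain. By (1), every update preserves $\pi$. The stationary distribution in that case is therefore the product of $\pi$ and the stationary distribution of the chain of pairs.

A row or column is *full*, *empty* or *mixed* according as it is all red, all blue, or neither. An *arc* is a maximal red interval of a mixed line. Thus $E$ is the total number of arcs in all rows and columns. A *band* is a union of consecutive rows or of consecutive columns.

The *degree* $d_R(v)$ is the number of red neighbors of $v$. Removing a red site $u$ changes $E$ by $d_R(u)-2$, and adding a site $v$ changes it by $2-d_R(v)$. So taking the closure does not increase $E$, and moving a red agent from $u$ to $v$ changes $E$ by

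$$d_R(u)-d_{R-u}(v).\tag{2}$$

A *path* is a sequence of configurations joined by swaps. Its *cost* is the sum of its positive energy increments. A path or swap of cost zero is *free*.

## 4 Main results and their interpretation

**Theorem 1.** *There is $D=D(N,\delta)$ such that under adaptive contagion, for every $\beta>0$, almost surely every limit frequency $\nu$ satisfies*
$$D^{-1}\pi(R)\le N^4\,\nu(R,e)\le D\,\pi(R)\quad\text{for all }(R,e).$$
*In particular, for fixed $\delta$ the set of stochastically stable states is exactly $\mathcal G\times(V\times V)$.*

**Theorem 2.** *Let $k/N^2\to\rho\in(0,1)\setminus\{1/4,3/4\}$. Put $\kappa=1$ if $1/4<\rho<3/4$, and $\kappa=3/2$ otherwise. There are $c,C>0$, depending only on $\rho$, such that the following hold for all large $N$ and all $0<\delta\le N^{-5}$.*

*(i) If $\beta\ge CN^\kappa\log(1/\delta)$, then under every $\delta$-fair scheduler, almost surely every limit frequency gives $\mathcal G$ mass at least $1-e^{-\beta/2}$.*

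*(ii) If $0<\beta\le cN^\kappa\log(1/\delta)$, then under some $\delta$-fair scheduler, which looks only at the current configuration, $\mathcal G$ has long-run frequency at most $\delta^N$.*

Thus **adaptiveness alone does not defeat maximal segregation: the scheduler must also make some activations exponentially unlikely in $\beta$.** Indeed, fix a large $N$, put $\delta=e^{-\alpha\beta}$, and let $\beta\to\infty$. If $\alpha\le N^{-\kappa}/C$, all stochastically stable states are maximally segregated, whatever the scheduler does. If $\alpha\ge N^{-\kappa}/c$, the scheduler can ensure that none of them is.

### Proof of Theorem 1

Let $U_e(R,R')$ be the transition matrix of an update at $e$. Given a limit frequency $\nu$, pass to a subsequence along which the frequency of "the state is $(R,e)$ and the next pair is $e'$" also converges, to $f(R,e,e')$. Then $\nu(R,e)=\sum_{e'}f(R,e,e')$. By the strong law for bounded martingale differences, almost surely all such limits satisfy

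$$f(R,e,e')\ge\delta\,\nu(R,e)\quad\text{for every arc }e\to e'\text{ of }H_R,\tag{3}$$

$$\nu(R',e')=\sum_{R,e}f(R,e,e')\,U_{e'}(R,R').\tag{4}$$

Put $g(R,e)=\nu(R,e)/\pi(R)$. Equations (1) and (4) give $g(R,e)=g(R^e,e)$. Let $t<t'$ be consecutive values of $g$, and let $S=\{g\ge t'\}$. This set is invariant under $(R,e)\mapsto(R^e,e)$, so summing (4) over $S$ yields

$$\sum_{(R,e)\in S,\ (R,e')\notin S}f(R,e,e')=\sum_{(R,e)\notin S,\ (R,e')\in S}f(R,e,e').\tag{5}$$

Let $Y$ be the set of configurations that occur both in a state of $S$ and in a state outside $S$. It is nonempty, since swaps connect all configurations. For each $R\in Y$, strong connectivity provides an arc of $H_R$ leaving $S$. By (3), the left side of (5) is therefore at least $\delta t'\pi(Y)$. The right side is at most $N^4t\,\pi(Y)$. Hence $t'\le N^4t/\delta$.

There are at most $N^42^{N^2}$ values of $g$, so $\max g/\min g$ is bounded in terms of $N$ and $\delta$. Finally, $\sum_{R,e}\pi(R)g(R,e)=1$. This gives the inequalities, and the last assertion follows because $\pi$ tends to the uniform distribution on $\mathcal G$. ∎

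### Proof of Theorem 2

Exchanging the colors, assume $k\le N^2/2$. We call $\rho>1/4$ the *band regime* and $\rho<1/4$ the *droplet regime*. Throughout, $N$ is large and constants may depend on $\rho$.

**Lemma 1.** *In the band regime, $E_{\min}=N$ if $N\mid k$, and $E_{\min}=N+1$ otherwise. Each $R\in\mathcal G$ has at most one mixed row or at most one mixed column.*

*In the droplet regime, $E_{\min}=\lceil2\sqrt k\rceil$. Each $R\in\mathcal G$ meets $p$ rows and $q$ columns, where $pq\ge k$ and $p+q\le2\sqrt k+1$.*

*In both regimes $|\mathcal G|\le N^{O(N)}$.*

*Proof.* With $p$ mixed rows and $q$ mixed columns we have $E\ge p+q$. If $p,q<N$, all monochromatic lines have the same color, because rows meet columns. The other color then occupies at most $pq$ sites. So one of the following holds:

- $\max(p,q)=N$;
- no line is full, $pq\ge k$ and $E\ge2\sqrt k$;
- $E\ge2\sqrt{N^2-k}$.

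The first two assertions follow by comparison with a band carrying at most one extra arc, and with a near-square filled row by row. A member of $\mathcal G$ is specified by the type of each line and $O(N)$ further sites: those of the mixed line, or the $pq-k\le N$ missing ones. ∎

**Observation 2.** In the band regime, $\beta\ge C\log N$ already makes $\pi(\mathcal G)$ tend to $1$. Indeed, at most $N^{O(j)}$ configurations have energy $E_{\min}+j$, for $j\ge1$. If this energy is below $2\sqrt k$, all columns (say) are mixed, the rows have at most $j+1$ arcs, and some column has just one. These arcs determine the configuration. Otherwise $j=\Omega(N)$, and the $O(j)$ boundary edges determine it up to complementation. So for $\delta=N^{-5}$, adaptiveness raises the required $\beta$ from $O(\log N)$ to $\Theta(N\log N)$.

#### The adversary

We first prove (ii). Fix a configuration $T$. Give probability $N^{-4}$ to each pair whose swap would increase $|R\cap T|$, and probability $\delta$ to every other pair. Add the remaining probability to a pair of like-colored sites. This scheduler is $\delta$-fair. The resulting chain is irreducible and is reversible with respect to

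$$\mu(R)\propto e^{-\beta E(R)}\Lambda^{|R\cap T|},\qquad \Lambda=N^{-4}/\delta\ge\max(N,\delta^{-1/5}).$$

If $E(T)\le E_{\min}+x$ and $|T\setminus R|\ge d$ for all $R\in\mathcal G$, then

$$\mu(\mathcal G)\le N^{O(N)}e^{\beta x}\Lambda^{-d}.\tag{6}$$

In the band regime, let $T$ consist of $\lfloor k/N\rfloor$ consecutive diagonals of the torus and part of the next one. Then $E(T)=2N$, and each line contains at most $k/N+1$ sites of $T$. Each $R\in\mathcal G$ has at least $k/N-1$ parallel full lines. Since $\rho(1-\rho)>3/16$, we may take $x=N$ and $d=N^2/6$.

In the droplet regime, obtain $T$ by filling, row by row, a strip of width $a=\lceil\sqrt k+4k^{1/4}\rceil$. Then $E(T)=a+\lceil k/a\rceil=E_{\min}+O(1)$. For $R\in\mathcal G$, Lemma 1 gives $(p-q)^2\le4\sqrt k+1$, so $q\le\sqrt k+2k^{1/4}$. Thus $R$ misses at least $2k^{1/4}$ columns of $T$, each containing at least $\sqrt k/2$ sites of $T$. We may take $x=O(1)$ and $d=k^{3/4}$.

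In both cases $d/x=\Omega(N^\kappa)$ and $d/N\to\infty$. For small $c$, the right side of (6) is at most $\Lambda^{-d/2}\le\delta^N$. This proves (ii).

#### A flow inequality

We turn to (i). Let $\mu$ be the marginal of a limit frequency on configurations. It is positive by Theorem 1. By (3) and (4), $\mu$ is stationary for the Markov chain that, in configuration $R$, schedules $e'$ with probability $\sum_ef(R,e,e')/\mu(R)\ge\delta$. For a set $B$ of configurations, put

$$M(B)=\sum_{R\in B}\mu(R)e^{\beta E(R)}.$$

**Lemma 2.** *Suppose every swap leaving $B$ ends at energy at least $h$. Let $X$ be disjoint from $B$, and suppose each member of $X$ has a path into $B$ of length at most $L$ and cost at most $y$. Then*
$$\mu(X)\le\delta^{-2L}e^{\beta(y-h)}M(B).$$

*Proof.* By (1), the stationary chain leaves $B$ at a given step with probability at most $e^{-\beta h}M(B)$. It enters $B$ with the same probability as it leaves. It starts in $X$ and enters $B$ within $L$ steps with probability at least $\mu(X)(\delta/2)^Le^{-\beta y}$. Take a union bound over these steps and use $L(2/\delta)^L\le\delta^{-2L}$. ∎

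The scheduler gains a power of $\delta$ for every step of the path. We therefore need paths that are short as well as cheap.

Put $h^*=N+\lfloor k/N\rfloor-10$. The *well* $\mathcal W$ consists of the configurations of energy at most $h^*$ that have

- in the band regime, a full line and an empty line parallel to each other;
- in the droplet regime, an empty row and an empty column.

In the first case, say the lines are rows. All columns are mixed, so at most $k/N-10$ rows are mixed. Hence at least ten rows are full and at least ten are empty.

In the second case, the numbers of nonempty rows and columns satisfy $p+q\le h^*$ and $p,q\ge k/N$. Hence at least ten rows and ten columns are empty. This argument also applies to sets with more than $k$ sites. Adding one site at a time, we see that the closure too has ten empty rows and ten empty columns.

A swap affects at most two rows and two columns. So **every swap leaving $\mathcal W$ ends at energy greater than $h^*$.**

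#### Descending inside the well

Call a nonempty set $I$ *confined* if its closure $Q$ has at least ten empty rows and ten empty columns. By Proposition 2, $Q$ is a union of rectangles. A *side* is an extreme row or column of one of them. Let $\ell$ be the least length of a side. Call $I$ *solid* if $E(I)=E(Q)$ and $|Q\setminus I|\le\ell-2$.

By (2), a swap with $d_I(u)=d_{I-u}(v)=2$ preserves the energy. It also preserves the closure, since the sets before and after it both have the same closure as $I-u$.

**Lemma 3.** *Let $I$ be confined, and let $\Sigma$ be a shortest side of its closure $Q$.*

*(a) If $I$ is solid, its sites have degree at least $2$, sites of $Q\setminus I$ have degree at most $2$, and all other sites have degree at most $1$. Free swaps preserve its energy, closure and solidity. The rectangles of $Q$ are the bounding boxes of its components.*

*(b) If $I$ is solid, a free path inside $Q$, of length at most $2N$, leads to the union of $Q\setminus\Sigma$ and one arc in $\Sigma$ of length at least $2$.*

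*(c) If $I$ is not solid, a free path inside $Q$, of length at most $2N$, leads to lower energy or to a set containing a site of degree at most $1$.*

*Proof.* A subset of $Q$ that misses fewer than $\ell$ sites meets every row and column of every rectangle. Its energy is therefore at least $E(Q)$. For solid $I$, apply this to $I-u$ and to $I+v$ with $v\in Q$. Together with the closedness of $Q$, this gives the degree bounds. So in a free swap both degrees equal $2$.

Moreover, each rectangle has a completely red row, and each of its columns contains exactly one arc. Its red part is thus connected and spans it. This proves (a).

For (b) and (c), say that $\Sigma$ is the top row of its rectangle. Repeat the following swap as long as possible: remove an end $u$ of an arc in $\Sigma$, and add a blue site of $Q\setminus\Sigma$ having at least two red neighbors other than $u$. The swap is free, since $u$ has degree at most $2$. Stop if the energy drops or some red site has degree at most $1$.

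Suppose we never stop for these reasons. Then the closure remains $Q$, and the process ends within $\ell$ swaps, at a set $I'$. We claim that $Y=I'\setminus\Sigma$ equals $Q\setminus\Sigma$.

First, $I'$ meets $\Sigma$, because $Q\setminus\Sigma$ is closed. Next, $Y$ is closed. Indeed, a blue site of $Q\setminus\Sigma$ with two neighbors in $Y$ would allow another swap, and sites in $\Sigma$ or outside $Q$ have at most one such neighbor.

Every arc in $\Sigma$ has length at least $2$ and has red sites beneath both ends, because red degrees are at least $2$. All sites beneath the arc are then red, since the leftmost blue one would allow another swap. So each arc rests on top of a single rectangle of $Y$.

Extend each such rectangle upward by one row. Distances between the rectangles remain at least $3$: inside the rectangle of $Q$ that contains $\Sigma$, all of $Y$ lies below $\Sigma$, and the other rectangles of $Q$ are at distance at least $3$. We obtain a closed set between $I'$ and $Q$, which must be $Q$. This proves the claim.

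If $\Sigma$ now contains several arcs, slide one toward the next by repeatedly moving its rear site to its front. These swaps are free, and the energy drops within $\ell$ of them. If $\Sigma$ contains just one arc, $I'$ is solid. The reversed path is free, so $I$ is solid by (a). This proves (c). For solid $I$, part (a) excludes every outcome except the last, which proves (b). ∎

**Lemma 4.** *Let $E_{\min}<h<h^*$. The members of $\mathcal W$ of energy $h$ can be partitioned into sets $X_0,\dots,X_J$, with $J=O(N^{\kappa-1})$, such that:*

*(a) no free swap leaves $X_j$ when $j\ge1$;*

*(b) from each member of $X_0$, a free path of length at most $5N$ leads to energy below $h$;*

*(c) from each member of $X_j$, $j\ge1$, a path of length at most $5N$ and cost at most $1$ leads to energy below $h$ or to $X_0\cup\dots\cup X_{j-1}$.*

These paths never exceed energy $h^*$, so they stay in $\mathcal W$.

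*Proof in the band regime.* We take $J=1$. Say that $R$ has full and empty rows. Since $E(R)<2N$, the empty rows cannot separate the full rows into two or more groups. There are three cases.

**Case 1:** *There are two distinct mixed rows, one adjacent to an empty row and the other adjacent to a full row.*

Move the sites of an arc of the first row, in order, into a maximal blue interval of the second, starting at one end. Removed sites have degree at most $2$, and the last site of the arc has degree at most $1$. Added sites have degree at least $2$, and the last site of the interval has degree at least $3$. So the energy drops within $N$ free swaps. Put $R$ in $X_0$.

**Case 2:** *Case 1 fails, but some mixed row is adjacent to a full row and some mixed row is adjacent to an empty row.*

Then there is exactly one mixed row, and $h$ is $N$ plus its number of arcs. It has several arcs, since $h>E_{\min}$. Sliding one into the next lowers the energy within $N$ free swaps. Put $R$ in $X_0$.

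**Case 3:** *No mixed row is adjacent to a full row, or the same holds with the colors exchanged.*

The two alternatives are treated alike, so consider the first. The full rows form a band $F$, and $I=R\setminus F$ is nonempty. Number the other rows $1,\dots,n$ upward. Rows $1$ and $n$ are empty. We use the following remark.

> (∗) After between $1$ and $N-1$ sites of $I$ have been moved to form an arc in row $1$, the configuration belongs to $\mathcal G$ or falls under Case 1.

Indeed, if any site of $I$ remains, the highest mixed row differs from row $1$ and is adjacent to an empty row.

Move an arc of the highest mixed row, site by site, to row $1$. This has cost at most $1$ and does not increase the energy overall. By (∗), we obtain the path required in (c).

We now look for a free descent. If a site of $I$ has degree at most $1$, move it to row $1$ and use (∗). Otherwise, suppose row $2$ is mixed. It is not the highest mixed row, since the ends of its arcs would then have degree at most $1$. Move an end of an arc of the highest mixed row to row $1$, beneath a red site of row $2$. This swap is free, and (∗) applies. A mixed row $n-1$ is handled symmetrically.

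It remains to consider empty rows $1,2,n-1,n$. The closure $Q$ of $I$ then lies in rows $3,\dots,n-2$, at distance at least $3$ from $F$. Also $E(Q)\le E(I)=h-N<N/2$, so $I$ is confined. If $I$ is not solid, Lemma 3(c), followed if necessary by (∗), gives a free descent.

Put $R$ in $X_0$ in all these situations, and in $X_1$ in the remaining one, where $I$ is solid. In that situation sites of $F$ have degree at least $3$, blue sites in $Q$ have degree at most $2$, and other blue sites have degree at most $1$. By Lemma 3(a), free swaps take place inside $Q$ and do not leave $X_1$. ∎

*Proof in the droplet regime.* All members of $\mathcal W$ are confined. Let $X_0$ consist of those of energy $h$ that are not solid. By Lemma 3(c), to prove (b) we may assume that $R$ contains a site $u$ of degree at most $1$. We may also assume that no single swap lowers the energy. Then $R$ has no isolated site, $u$ has degree $1$, and $R-u$ is closed.

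**Case 1:** *$R-u$ is one rectangle, of dimensions $w\ge\ell$.*

Here $h=w+\ell+1$ and $k=w\ell+1$. If $w\le\ell+1$, then $2\sqrt k>w+\ell$, contradicting $h>E_{\min}$. So $w\ge\ell+2$. Deleting a short side leaves a $(w-1)\times\ell$ rectangle. Build a new line along a side of length $w-1$ of that rectangle, using first $u$ and then the $\ell$ sites of the short side. All swaps are free, and the last one lowers the energy.

**Case 2:** *$R-u$ has several rectangles.*

If their sides are not all equal, choose sides $\sigma,\sigma'$ of different rectangles with $|\sigma|<|\sigma'|$. Build a new line along $\sigma'$ from $u$ and the sites of $\sigma$. This is again a free descent.

If all sides have length $w$, then $w\ge2$, since $R$ has no isolated site. Use the same procedure with equal sides, stopping before the last site $u'$ of $\sigma$. This site has degree $1$, and the other red sites form rectangles with unequal sides. Either one swap now lowers the energy, or the preceding paragraph applies. This proves (b).

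Now let $R$ be solid, with closure $Q$. A *hop* first applies Lemma 3(b) to a shortest side $\Sigma$. It then moves the remaining arc, site by site, to a new line chosen as follows.

- If $Q$ is one $w\times\ell$ rectangle, the line runs along a side of length $w-1$ of $Q\setminus\Sigma$. Here $w\ge\ell+2$, since otherwise $k\ge(w-1)\ell+2$ would give $h=w+\ell=E_{\min}$.
- Otherwise, the line runs along a longest side of another rectangle of $Q$.

A hop has length at most $3N$, has cost $1$, and ends at energy $h$. Its possible outcomes depend only on $Q$ and $k$. Let $X_j$ consist of the solid configurations whose least number of hops to $X_0$ is $j$. Then (c) holds, and (a) follows from Lemma 3(a).

It remains to show that $O(\sqrt N)$ hops always suffice. As long as the configurations are solid, their closures consist of the bounding boxes of their components, and $0\le|Q|-k<N$.

With one rectangle, a hop changes the dimensions to $(w-1)\times(\ell+1)$ and increases $|Q|$ by $w-\ell-1$. Successive increments are distinct positive integers, so there are $O(\sqrt N)$ of them.

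With several rectangles, keep shrinking the same rectangle and enlarging the same other one. The former always has a shortest side, of length at most the initial $\ell$. After $t$ hops the latter has a side of length at least $\ell+t/2$. The next increment of $|Q|$ is thus at least $t/2$, and again $O(\sqrt N)$ hops suffice. ∎

#### Returning to the well

Put $\Gamma=\min\{\rho,(1-\sqrt\rho)^2\}$ and $\gamma=|2\sqrt\rho-1|>0$. The maximum of the same two numbers is $\Gamma+\gamma\le1$. By Lemma 1,

$$h^*-E_{\min}=(\Gamma+\gamma+o(1))N.\tag{7}$$

**Lemma 5.** *For every $\varepsilon>0$ there is $A$ such that, for large $N$, every configuration has a path of length at most $AN^2$ and cost at most $(\Gamma+\varepsilon)N$ to a member of $\mathcal W$ of energy below $h^*$.*

*Proof.* Order the sites of a rectangular box row by row. Call the box *sorted* if its red sites form an initial segment. The number of red–blue edges meeting a sorted box is at most a constant times its perimeter.

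**Claim 1.** *Suppose configurations $R,R'$ agree outside some disjoint boxes, which are all sorted in $R'$. Then there is a path from $R$ to $R'$ of length $|R\setminus R'|$, whose cost is at most an absolute constant times the total perimeter of the boxes.*

Add the sites of $R'\setminus R$ in increasing order, while removing those of $R\setminus R'$ in decreasing order. Within its box, an added site has only red predecessors and a removed site has only blue successors. By (2), the swap is free unless one of its sites lies on the boundary of a box. Any swap costs at most $4$. This proves Claim 1.

The next claim lets us pay only for the highest point of a path, instead of all its upward steps. Put $s=\lceil N^{4/5}\rceil$. A *store* is a sorted $s\times s$ box whose red fraction lies in $[\rho/2,3/4]$. The *rise* of a path is $\max_{t\le t'}(E(R_{t'})-E(R_t))$.

**Claim 2.** *Suppose a path $R_0,\dots,R_L$ has rise at most $N^{3/2}$ and leaves a store untouched. Then some path with the same endpoints has length $O(L+N^2)$ and cost at most $\max_tE(R_t)-E(R_0)+O(1)$.*

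We choose special sites in the store, at distance at least $5$ from one another, from its boundary, and from its red–blue interface. In the blue part choose a *hub* $z$, sixteen *slots* and sixteen *docks*. Using agents from special sites of the red part, put one permanent red neighbor next to each dock and a red *token* in each slot. This costs $O(1)$, as does undoing it at the end.

Since $s^2/N^{3/2}\to\infty$, there is also room for $\lceil N^{3/2}\rceil$ pairs of special sites, each with one site in the red part and one in the blue part. Swapping such a pair raises the energy by exactly $4$.

Let $h_t=\max_{t'\ge t}E(R_{t'})$ and $j_t=\lfloor(h_t-E(R_t))/4\rfloor$. Then $0\le j_t\le N^{3/2}$, $|j_{t+1}-j_t|\le1$ and $j_L=0$. First swap $j_0$ special pairs, at cost at most $h_0-E(R_0)$. Then follow the given path, adjusting the number of swapped pairs to $j_t$ after step $t$. Up to an additive constant, the energy just before and just after this adjustment lies in $[h_t-8,h_t+4]$. As $h_t$ is nonincreasing, this augmented path has rise at most $12$.

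We simulate it by free swaps. Suppose $n$ tokens are in docks, and the next swap moves an agent from $u$ to $v$. Let $a$ and $b$ be the two degrees in (2), and put $b'=\min(b,a+n)$.

1. Move $a$ tokens from slots to neighbors of $z$. Both degrees are $0$.
2. Move the agent from $u$ to $z$. Both degrees are $a$.
3. Move tokens between docks and neighbors of $z$ until $z$ has degree $b'$. Both degrees are $1$.
4. Move the agent from $z$ to $v$. The degrees are $b'\le b$.
5. Return the $b'$ tokens around $z$ to slots. Both degrees are $0$.

These $O(1)$ swaps are free, and they replace $n$ by $\max(0,n+a-b)$. Since $n$ starts at $0$, it never exceeds the rise of the augmented path, which is at most $12$. So enough tokens and docks are always available. This proves Claim 2.

In the next claim the number of red sites may fluctuate.

**Claim 3.** *Let $S_0$ be a configuration of energy $O(N)$. There are sets $S_0,\dots,S_L$, with $L=O(N^2)$, each obtained from the previous one by recoloring one site, such that*
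$$|S_t|=k+O(N^{3/2}),\qquad E(S_t)\le E(S_0)+\Gamma N+o(N).$$
*In the band regime $S_L$ is a band. In the droplet regime it is a rectangle with both sides $\sqrt k+o(N)$.*

Write $a(y)$ for the number of arcs of a row $y$, and $|y|$ for its number of red sites. To *copy* $y$ onto an adjacent row $y'$, recolor the differing sites of $y'$ from left to right. No recoloring increases the number of arcs in a column. The row being overwritten has at most $a(y)+a(y')+1$ arcs throughout.

Only $O(\sqrt N)$ rows have more than $\sqrt N$ arcs. Overwrite them one at a time by adjacent rows having at most $\sqrt N$ arcs. The size changes by $O(N^{3/2})$, and the energy stays below $E(S_0)+O(\sqrt N)$.

We can now *delete* the row at any position $i$ and *duplicate* the row at any other position $j$. To do so, copy $i+1$ onto $i$, then $i+2$ onto $i+1$, and so on until $j$ is copied onto $j-1$. The number of recolorings is at most the number of vertical red–blue edges, which is $O(N)$. During this operation the size varies by $O(N)$, and the total number of row arcs by $O(\sqrt N)$.

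Consider the $N$ points $(|y|,a(y))$. Move down from their mean to the boundary of their convex hull. The point reached is a convex combination, with weights $\theta$ and $1-\theta$, of the points of two rows $y_1,y_2$. Choose $n\in\{1,\dots,N-1\}$ with $|n-\theta N|\le1$. We delete each of the other $N-2$ rows, duplicating $y_1$ in $n-1$ of these operations and $y_2$ in the rest.

Record the effect of each operation as the vector
$$\bigl(\text{change in size}/N,\ \ \text{change in row arcs}/\sqrt N\bigr).$$
These vectors are bounded. Their sum has bounded first coordinate, and its second coordinate is bounded above. Apply Proposition 1 to the vectors minus their mean. In the resulting order, the size changes by $O(N)$ and the energy increases by at most $O(\sqrt N)$ at all times. At the end the rows form two intervals, each consisting of identical rows.

Repeat the procedure with columns. This preserves the two intervals of rows. We reach a set $S$ described by a $2\times2$ array of monochromatic blocks, with $|S|=k+O(N^{3/2})$ and $E(S)\le E(S_0)+o(N)$. It is a band, a rectangle, the complement of a rectangle, or a checkerboard of four blocks.

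A rectangle of area $x=\Theta(N^2)$ can be reshaped by adding and removing sides, with its width $w$ changing monotonically and its area staying $x+O(N)$. This takes $O(N^2)$ recolorings, and the energy at width $w$ is at most $w+x/w+O(1)$. Passing between a rectangle and a band therefore needs energy at most $N+x/N+O(1)$. Passing from a rectangle to a near-square raises the energy by at most $O(1)$.

In particular, a red rectangle becomes a band with an energy increase of at most $(1-\sqrt\rho)^2N+o(N)$. For a blue rectangle the increase is at most $(1-\sqrt{1-\rho})^2N+o(N)\le\Gamma N+o(N)$.

A checkerboard has energy $2N$, and each of its two row patterns is an arc. Slide one pattern until the two have the same left end. Then lengthen the shorter and shorten the longer until they agree, in an order that keeps the size within $O(N)$ of $|S|$. The energy stays at most $2N+O(1)$, and we reach a band in $O(N^2)$ recolorings.

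This settles the band regime, where $\Gamma=(1-\sqrt\rho)^2$. In the droplet regime $\Gamma=\rho$, and a red rectangle is turned directly into a near-square. In the other cases $E(S)\ge N$. We pass to a band and then to a red near-square, and the latter passage has energy at most $N+\rho N+o(N)$. This proves Claim 3.

We now construct the path of the lemma in two stages.

**Stage 1: reducing the energy to $O(N)$.** Shifting an $s\times s$ box by one site changes its red fraction by at most $1/s$. So some box has red fraction within $1/s$ of $k/N^2$. Sort it, obtaining a store at cost $O(s)$.

Fix a large integer $m$, and partition the rest of the torus into $O(m^2)$ boxes with sides at most $N/m$. Visit them in turn. Sort each one, keeping its number of red agents, unless the result would have higher energy.

By Claim 1, this path has length at most $N^2$ and rise $O(N/m)$. At the end each box has $O(N/m)$ internal red–blue edges, since a box with more would have been sorted. So the final configuration $S_0$ has energy $O(mN)$. By Claim 2 we reach it at total cost $O(N/m)+o(N)$. Choose $m$ so that this is at most $\varepsilon N/2$.

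**Stage 2: realizing Claim 3 by swaps.** Take the sets $S_t$ from Claim 3. Place $K=\lceil N^{1/10}\rceil$ boxes of side $s$ independently and uniformly, and let $Z$ be their union. With probability tending to $1$:

- the boxes are disjoint, since $K^2s^2=o(N^2)$;
- at most $N^{4/5}$ red–blue edges of $S_0$ meet $Z$, since the expected number is $O(N^{7/10})$;
- for every $t$, the fraction of $Z$ lying in $S_t$ is in $[\rho/2,3/4]$, by Hoeffding's inequality and a union bound over $O(N^2)$ times.

Fix such boxes. Define $R_t$ to agree with $S_t$ outside $Z$. Make the first box a store with $\lfloor s^2/2\rfloor$ red sites. In the other boxes, ordered one after another, color red the initial segment that makes $|R_t|=k$. This is possible by the third property, since $N^{3/2}+s^2=o(Ks^2)$.

Consecutive $R_t$ are equal or differ by one swap. Since $Ks=o(N)$,

$$E(R_t)\le E(S_t)+o(N),\qquad E(R_0)\ge E(S_0)-o(N).$$

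Claim 1 takes us from $S_0$ to $R_0$ at cost $o(N)$. The path $(R_t)$ has rise $O(N)$, so Claim 2 takes us on to $R_L$ at cost at most $\Gamma N+o(N)$. Finally, $R_L$ has energy $E_{\min}+o(N)$ and differs from $S_L$ in only $o(N)$ lines. It therefore lies in $\mathcal W$, below energy $h^*$. The total length is $O(N^2)$. ∎

#### Conclusion of the proof

Let $\mathcal W_h$ be the set of members of $\mathcal W$ of energy at most $h$. Fix $E_{\min}<h<h^*$ and take the partition of Lemma 4. Put $B_0=\mathcal W_{h-1}$ and $B_{j+1}=B_j\cup X_j$.

Swaps leaving $B_0$ end at energy at least $h$. For $j\ge1$, swaps leaving $B_j$ end at energy at least $h+1$. Otherwise such a swap would end in some $X_i$ with $i\ge j$, and its reverse would be a free swap leaving $X_i$.

Apply Lemma 2 with cost $0$ for $j=0$, and with cost $1$ for $j\ge1$. In both cases we get $M(X_j)\le\delta^{-10N}M(B_j)$. Hence, for a constant $C_1$,

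$$M(\mathcal W_h)\le(1+\delta^{-10N})^{J+1}M(\mathcal W_{h-1})\le\delta^{-C_1N^\kappa}M(\mathcal W_{h-1}).$$

Put $\lambda=\delta^{-C_1N^\kappa}e^{-\beta}$. Since $M(\mathcal W_{E_{\min}})\le e^{\beta E_{\min}}$, induction gives

$$\mu\{R\in\mathcal W:E(R)=h\}\le e^{-\beta h}M(\mathcal W_h)\le\lambda^{h-E_{\min}}.\tag{8}$$

Take $\varepsilon=\gamma/8$ in Lemma 5. Choose $C$ so large that the hypothesis of (i) implies $\lambda\le e^{-(1-\varepsilon)\beta}$ and $\delta^{-2AN^2}\le e^{\varepsilon\beta N}$. Apply Lemma 2 to $B=\mathcal W_{h^*-1}$ and its complement. By (7) and (8),

$$1-\mu(B)\le e^{\beta(\Gamma+2\varepsilon)N}\lambda^{h^*-1-E_{\min}}\le e^{-\beta\gamma N/2}.$$

Summing (8) over $h>E_{\min}$, we conclude that

$$1-\mu(\mathcal G)\le 2e^{-7\beta/8}+e^{-\beta\gamma N/2}\le e^{-\beta/2}.$$

This proves (i), and with it Theorem 2. ∎

## 5 Outlook and Further Work

Theorem 2 excludes the densities $1/4$ and $3/4$. There bands and droplets have nearly equal energy, and the margin $\gamma$ in (7) vanishes. We expect the threshold to depend on how $k/N^2$ approaches these values. At the other densities, the best constants $c$ and $C$ remain to be found.

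The threshold is proved only for the complete influence network. For sparse networks Theorem 1 applies, but its constant is very large. Does a polynomial threshold hold there, and how does it depend on the network? Concurrent swaps, another direction raised in [6], are not covered by our arguments.
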